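\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,amsfonts}
\usepackage{cite}
\usepackage{hyperref}
\hypersetup{hidelinks}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newcommand{\rc}{\rho_{\rm cov}}

\title{The Finite-Word Gap in Riccati Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 2026, Humpherys characterized Riccati stability of a real $n\times n$ pair $(A,B)$, with $A$ Hurwitz, by a covariance radius.  He bounded this radius from below by spectral radii of finite products of resolvent values, and asked when such a bound is exact.  We determine the worst-case loss of these bounds for every individual Hurwitz matrix $A$, up to an absolute constant.  If the minimal polynomial of $A$ has degree $d$, then the supremum over $B$ of the ratio between the covariance radius and the best word bound lies between $\sqrt d/64$ and $\sqrt d$.  The upper estimate is optimal for every $d$.  The loss vanishes for all $B$ precisely when $n\le2$ or $A$ is a multiple of the identity, which gives a purely spectral test for Riccati stability in the plane.  If $B$ is invertible and there is no loss, then some word of length at most $n$ is exact, and this length is optimal for even $n$.  Outside a null set of pairs, one frequency and its negative suffice whenever there is no loss.
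\end{abstract}

\section{Introduction}

A Lyapunov functional certifies stability, but its nonexistence calls for a certificate of another kind.  For an ordinary linear system an eigenvalue does the job.  For a system with delay, the natural candidates are eigenvalues of products of frequency responses.  This paper measures how much those eigenvalues can detect.

Consider the system $\dot x(t)=Ax(t)+Bx(t-\tau)$ with $A,B\in\mathbb R^{n\times n}$.  Following Verriest \cite{Verriest}, the pair $(A,B)$ is \emph{Riccati-stable} if
\[
A^TP+PA+Q+PBQ^{-1}B^TP<0
\]
for some real symmetric $P,Q>0$.  This condition guarantees stability for all constant delays.  It forces $A$ to be Hurwitz, and we assume this throughout.  Put
\[
G(\omega)=(i\omega I-A)^{-1}B,
\qquad
\Sigma_{A,B}=\{G(\omega):\omega\in\mathbb R\}\cup\{0\}.
\]
We write $X^H$ for the conjugate transpose, $r(X)$ for the spectral radius, and $\|x\|_Q^2=x^HQx$.  Humpherys removed $P$ and $Q$ from the definition as follows.

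\begin{theorem}[{\cite[Sections 2 and 3]{Humpherys}}]\label{thm:H}
Let $\Sigma\subset\mathbb C^{n\times n}$ be compact with $0\in\Sigma$.  There is a largest $t\ge0$, denoted by $\rc(\Sigma)^2$, for which a finite balance
\begin{equation}\label{eq:balance}
\sum_jX_jz_jz_j^HX_j^H\succeq t\sum_jz_jz_j^H
\end{equation}
holds with $X_j\in\Sigma$ and with $z_j\in\mathbb C^n$ not all zero.  Moreover,
\begin{equation}\label{eq:dual}
\rc(\Sigma)=\inf_{H>0}\ \sup_{X\in\Sigma}\|H^{1/2}XH^{-1/2}\|_2 .
\end{equation}
For $\Sigma=\Sigma_{A,B}$ the infimum may be restricted to real $H$, and $(A,B)$ is Riccati-stable if and only if $\rho_R(A,B):=\rc(\Sigma_{A,B})<1$.
\end{theorem}

By \eqref{eq:dual}, every finite word in the resolvent values bounds $\rho_R$ from below.  Define
\begin{align*}
\rho_W(A,B)&=\sup_{k\ge1}\ \sup_{\omega_1,\ldots,\omega_k}r\bigl(G(\omega_1)\cdots G(\omega_k)\bigr)^{1/k},\\
\rho_*(A,B)&=\sup_{\omega}\ \max\Bigl\{r\bigl(G(\omega)\bigr),\ r\bigl(G(-\omega)G(\omega)\bigr)^{1/2}\Bigr\},
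\end{align*}
so that $\rho_*\le\rho_W\le\rho_R$.  A word is \emph{exact} if its bound equals $\rho_R$.  The three radii coincide in the planar example of \cite{Humpherys}, and that paper closes by asking when an exact word exists.

For unstructured families the comparison is well studied.  Ando and Shih \cite{AndoShih} showed that the optimal ellipsoidal norm of a compact family of complex $n\times n$ matrices is at most $\sqrt n$ times its joint spectral radius, and that this factor is optimal.  For a family of $m$ matrices the factor $\sqrt m$ is also valid \cite{BlondelNesterov,BNT}.  Lagarias and Wang \cite{LagariasWang} proved that a finite family of Euclidean contractions with joint spectral radius one has a product of spectral radius one, with a very rapidly growing bound on its length.  Short lengths for two matrices of order two or three are given in \cite{DaiHuangXiao}.  These results do not settle the question above.  A resolvent family is a rational curve whose degree is at most the size of its matrices, and once $A$ is fixed its poles are prescribed as well.

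In Section~2 we compare the two radii of a general family in terms of the dimension of its span.  Section~3 contains the main construction.  It shows that for \emph{every} Hurwitz $A$ the worst ratio $\rho_R/\rho_W$ has order $\sqrt d$, where $d$ is the degree of the minimal polynomial of $A$.  In Section~4 we list the matrices $A$ for which $\rho_W=\rho_R$ for all $B$, and we describe the exact words for invertible $B$ and for almost every pair.  The examples of Section~5 show that the factor $\sqrt d$ and, for even $n$, the length $n$ are optimal.  Section~6 records what remains open.

\section{The word radius}

In this section $\Sigma\subset\mathbb C^{n\times n}$ is compact and contains zero, and $\rho_W(\Sigma)$ is the supremum of $r(X_1\cdots X_k)^{1/k}$ over all words in $\Sigma$.  The theorem of Berger and Wang \cite{BergerWang} identifies it with the joint spectral radius,
\begin{equation}\label{eq:BW}
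\rho_W(\Sigma)=\lim_{k\to\infty}\ \max_{X_j\in\Sigma}\|X_1\cdots X_k\|_2^{1/k}.
\end{equation}
The Ando--Shih bound therefore reads $\rc(\Sigma)\le\sqrt n\,\rho_W(\Sigma)$.  We need two standard facts.

\begin{lemma}\label{lem:block}
If the members of $\Sigma$ are block triangular in a common basis, then each of $\rho_W(\Sigma)$ and $\rc(\Sigma)$ is the maximum of its values on the families of diagonal blocks.
\end{lemma}

\begin{proof}
For $\rho_W$ this holds word by word.  An ellipsoidal norm induces ellipsoidal norms on invariant subspaces and on quotients, without increasing operator norms.  So by \eqref{eq:dual} no diagonal block has a larger covariance radius than $\Sigma$.  Conversely, take a direct sum of nearly optimal metrics for the blocks, and rescale the summands to make the off-diagonal blocks uniformly small.
\end{proof}

The second fact is John's decomposition of the identity, in the form given by Kiefer and Wolfowitz \cite{KW}.

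\begin{lemma}\label{lem:john}
Let $\mathcal K$ be a compact spanning subset of $\mathbb R^m$ or $\mathbb C^m$.  After an invertible linear change of coordinates, $\|v\|_2\le1$ on $\mathcal K$, and there are finitely many unit vectors $v_j\in\mathcal K$ and weights $c_j>0$ with
\[
\sum_jc_jv_jv_j^H=I,\qquad\sum_jc_j=m.
\]
\end{lemma}

\begin{proof}
Maximize the determinant on $\operatorname{conv}\{vv^H:v\in\mathcal K\}$, and choose coordinates in which the maximizer is $I/m$.  The derivative of $\log\det$ toward $vv^H$ is $m\|v\|_2^2-m$, so $\|v\|_2\le1$.  Write $I/m$ as a convex combination with positive weights.  Taking traces shows that only unit vectors occur.
\end{proof}

We apply this decomposition to the space spanned by the matrices themselves.  This replaces the number of matrices in the argument of \cite{BlondelNesterov} by a dimension, which remains finite for a resolvent family.

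\begin{proposition}\label{prop:span}
If the complex span of $\Sigma$ has dimension $m\ge1$, then $\rc(\Sigma)\le\sqrt m\,\rho_W(\Sigma)$.
\end{proposition}

\begin{proof}
Let $v(X)\in\mathbb C^m$ be coordinates on the span as in Lemma~\ref{lem:john}, with $v_j=v(X_j)$.  Every $X\in\Sigma$ satisfies
\[
X=\sum_jc_j\bigl(v_j^Hv(X)\bigr)X_j,
\qquad
\sum_jc_j|v_j^Hv(X)|^2\le1.
\]
For $H>0$ the Cauchy--Schwarz inequality gives $X^HHX\preceq\mathcal L(H)$, where $\mathcal L(H)=\sum_jc_jX_j^HHX_j$.  Let $t>m\rho_W(\Sigma)^2$.  Since $\sum_jc_j=m$, formula \eqref{eq:BW} shows that $H=\sum_{k\ge0}t^{-k}\mathcal L^k(I)$ converges.  Then $H>0$ and $\mathcal L(H)\preceq tH$, so $\rc(\Sigma)^2\le t$.
\end{proof}

\section{Main bounds}

Fix a real Hurwitz matrix $A$, with minimal polynomial $p$ of degree $d$.

\begin{theorem}\label{thm:gap}
Let $1\le q\le n$.  Every real $B$ of rank at most $q$ satisfies
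\begin{equation}\label{eq:upper}
\rho_R(A,B)\le\sqrt{\min\{d,q\}}\ \rho_W(A,B).
\end{equation}
Conversely, there is a real $B$ of rank at most $q$ with
\begin{equation}\label{eq:lower}
\rho_W(A,B)\le1,
\qquad
\rho_R(A,B)\ge\frac1{64}\sqrt{\min\{d,q\}}.
\end{equation}
\end{theorem}

The difficulty in \eqref{eq:lower} is that the poles are not at our disposal.  They may be widely separated, or they may all coincide.  We avoid analyzing their geometry by using transfer matrices of rank one, in which $p$ enters only as a scalar weight.  The first lemma realizes such matrices with the given $A$.

\begin{lemma}\label{lem:realize}
Let $u(s)$ be a column of $m$ real polynomials of degree less than $d/2$.  There are $C\in\mathbb R^{m\times n}$ and $E\in\mathbb R^{n\times m}$ such that
\[
C(sI-A)^{-1}E=\frac{u(s)u(s)^T}{p(s)}.
\]
\end{lemma}

\begin{proof}
Choose a real $b$ for which $b,Ab,\ldots,A^{d-1}b$ are independent.  Choose a real $c$ with $c^TA^jb=0$ for $j<d-1$ and $c^TA^{d-1}b=1$.  The matrix $(p(s)I-p(A))(sI-A)^{-1}$ is a monic polynomial of degree $d-1$ in $A$, and $p(A)=0$, so $c^T(sI-A)^{-1}b=1/p(s)$.  If $\deg f<d$, then $(f(s)I-f(A))(sI-A)^{-1}$ has degree less than $d-1$ in $A$, so
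\[
c^Tf(A)(sI-A)^{-1}b=f(s)/p(s).
\]
Let $C$ have rows $c^Tu_j(A)$ and let $E$ have columns $u_l(A)b$, and take $f=u_ju_l$.
\end{proof}

The second lemma finds weighted polynomials that have bounded sum and yet take quantitatively independent values.  As with the Fej\'er kernel, they are squares of reproducing kernels.

\begin{lemma}\label{lem:partition}
Let $m\ge1$ and $8(m-1)<d$.  There are real even polynomials $u_1,\ldots,u_m$ of degree at most $4(m-1)$ and frequencies $\nu_1,\ldots,\nu_m$ such that the real vector $\phi(\omega)=u(i\omega)/|p(i\omega)|^{1/2}$ satisfies
\[
\|\phi(\omega)\|_1\le1\quad(\omega\in\mathbb R),
\qquad
\det\bigl[\phi(\nu_1)\ \cdots\ \phi(\nu_m)\bigr]\ge4^{-m}.
\]
\end{lemma}

\begin{proof}
The curve $|p(i\omega)|^{-1/4}(1,\omega^2,\ldots,\omega^{2m-2})^T$ spans $\mathbb R^m$ and tends to zero at infinity.  Apply Lemma~\ref{lem:john} to its closure and call the transformed curve $v(\omega)$.  Then $\|v(\omega)\|_2\le1$ and
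\[
\sum_{j=1}^Nc_jv_jv_j^T=I,\qquad v_j=v(\nu_j),\qquad\|v_j\|_2=1.
\]
Up to a fixed congruence, the matrices $v(\omega)v(\omega)^T$ are Hankel, so they lie in a space of dimension $2m-1$.  By Carath\'eodory's theorem for cones we may assume $N\le2m-1$.

For $S\subset\{1,\ldots,N\}$ let $\Gamma_S=(v_j^Tv_l)_{j,l\in S}$.  The Cauchy--Binet formula gives
\[
\sum_{|S|=m}\Bigl(\prod_{j\in S}c_j\Bigr)\det\Gamma_S=1.
\]
There are fewer than $4^m$ terms, so one of them is at least $4^{-m}$.  Relabel so that it belongs to $S=\{1,\ldots,m\}$, and set
\[
\phi_j(\omega)=c_j\bigl(v_j^Tv(\omega)\bigr)^2,\qquad 1\le j\le m.
\]
Then $|p(i\omega)|^{1/2}\phi_j(\omega)$ is a real polynomial in $\omega^2$ of degree at most $2(m-1)$, which defines $u_j$.  Also $\phi_j\ge0$ and $\sum_j\phi_j(\omega)\le\|v(\omega)\|_2^2\le1$.

Oppenheim's inequality \cite[Section~7.8]{HornJohnson} states that $\det(Y\circ Z)\ge\det Y\prod_jZ_{jj}$ for the entrywise product of positive semidefinite matrices.  Since $\Gamma_S$ has unit diagonal,
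\[
\det\bigl(\phi_j(\nu_l)\bigr)_{j,l\le m}
=\Bigl(\prod_{j\in S}c_j\Bigr)\det(\Gamma_S\circ\Gamma_S)
\ge\Bigl(\prod_{j\in S}c_j\Bigr)\det\Gamma_S\ge4^{-m}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
The family $\Sigma_{A,B}$ lies in the span of $B,AB,\ldots,A^{d-1}B$, so Proposition~\ref{prop:span} gives the factor $\sqrt d$.  Every $G(\omega)$ vanishes on $\ker B$, so Lemma~\ref{lem:block} and the Ando--Shih bound on $\mathbb C^n/\ker B$ give the factor $\sqrt q$.  This proves \eqref{eq:upper}.

For \eqref{eq:lower}, put $m=\min\{\lceil d/8\rceil,q\}$.  Take $u$ and $\phi$ from Lemma~\ref{lem:partition}, and $C$ and $E$ from Lemma~\ref{lem:realize}.  Write $\Phi=[\phi(\nu_1)\ \cdots\ \phi(\nu_m)]$.  Let $M$ be the $m\times m$ Hartley matrix, scaled so that
\[
M_{jl}=\cos\Bigl(\frac{2\pi jl}{m}-\frac\pi4\Bigr),
\qquad |M_{jl}|\le1,\qquad M^TM=\frac m2I.
\]
Set $B=EMC$, which has rank at most $q$.  Then $G(\omega)$ vanishes on $\ker C$, and $CG(\omega)=F(\omega)C$ with
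\[
F(\omega)=\frac{|p(i\omega)|}{p(i\omega)}\,\phi(\omega)\phi(\omega)^TM.
\]
The range of $C$ contains the columns of $\Phi$, so $C$ is onto.  By Lemma~\ref{lem:block}, both radii may be computed from $F$.

Each $F(\omega)$ has rank at most one.  Hence, with $\omega_{k+1}=\omega_1$,
\[
r\bigl(F(\omega_1)\cdots F(\omega_k)\bigr)=\prod_{j=1}^k\bigl|\phi(\omega_j)^TM\phi(\omega_{j+1})\bigr|\le1,
\]
because $\|\phi\|_1\le1$ and $|M_{jl}|\le1$.  Thus $\rho_W(A,B)\le1$.

Now let $H>0$.  The product of the diagonal entries of a positive definite matrix is at least its determinant, so
\begin{align*}
\prod_{j=1}^m\|H^{1/2}F(\nu_j)H^{-1/2}\|_2^2
&=\prod_{j=1}^m(\Phi^TH\Phi)_{jj}\,(\Phi^TMH^{-1}M^T\Phi)_{jj}\\
&\ge(\det\Phi)^4(\det M)^2\ \ge\ \Bigl(\frac m{512}\Bigr)^m.
\end{align*}
By \eqref{eq:dual}, $\rho_R(A,B)^2\ge m/512\ge\min\{d,q\}/64^2$.
\end{proof}

The two radii respond to different features of $M$.  A word passes through one direction at a time and sees only averages of entries.  A common metric must accommodate $m$ directions at once and is constrained by the determinant.  Rescaling $B$ gives the following form of the theorem.

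\begin{corollary}
Let $A$ be real and Hurwitz.  Every real $B$ with $\rho_W(A,B)<1/\sqrt d$ gives a Riccati-stable pair, and some real $B$ with $\rho_W(A,B)\le64/\sqrt d$ does not.
\end{corollary}

No oscillation, stiffness, or nonnormality of $A$ is required.  For instance, $d=n$ for a diagonal matrix with distinct entries, however close it is to $-I$.

\section{Exactness of the word bound}

Call a real pair \emph{normalized} if $B$ is invertible, $\rho_R(A,B)=1$, and $A$ and $B$ have no common real invariant subspace other than $0$ and $\mathbb R^n$.  Any real pair with invertible $B$ has a real block triangular form whose diagonal pairs become normalized when their second matrices are rescaled.  By Lemma~\ref{lem:block}, questions of exactness reduce to these blocks.

We use the nonstrict bounded real lemma \cite{Willems} in the following form.  If $A$ is Hurwitz, $(A,B)$ is controllable, and a real $Q>0$ satisfies $G(\omega)^HQG(\omega)\preceq Q$ for all $\omega$, then
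\begin{equation}\label{eq:ARE}
A^TP+PA+Q+PBQ^{-1}B^TP=0
\end{equation}
has a real symmetric solution.  That solution is positive definite by Lyapunov's theorem.

\begin{lemma}\label{lem:structure}
For a normalized pair there are real $P,Q>0$ and real matrices $K,\Omega$, with $K$ invertible, such that
\begin{equation}\label{eq:KKT}
QK=B^TP,\qquad \Omega=A+BK,\qquad A^TP+P\Omega+Q=0.
\end{equation}
They have the following properties for real $\omega$.
\begin{enumerate}
\item[(a)] If $y=G(\omega)z$, then $\|y\|_Q\le\|z\|_Q$.  Equality implies $z=Ky$ and $\Omega y=i\omega y$.
\item[(b)] If $\Omega y=i\omega y$, then $G(\omega)Ky=y$.
\end{enumerate}
\end{lemma}

\begin{proof}
A real minimizing sequence of trace one in \eqref{eq:dual} has a limit point $Q\succeq0$, and $G(\omega)^HQG(\omega)\preceq Q$ for all $\omega$.  The kernel of $Q$ is invariant under every $G(\omega)$, hence under $G(\omega)^{-1}=i\omega B^{-1}-B^{-1}A$, hence under $B$ and $A$.  Since $Q\ne0$, it follows that $Q>0$.  The pair is controllable because $B$ is invertible.  Take $P$ from \eqref{eq:ARE}, and define $K$ and $\Omega$ by the first two equations in \eqref{eq:KKT}.  The third is then \eqref{eq:ARE}.

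If $y=G(\omega)z$, then $Ay+Bz=i\omega y$, so $\operatorname{Re}y^HP(Ay+Bz)=0$.  Substituting \eqref{eq:ARE} gives
\[
\|z\|_Q^2-\|y\|_Q^2=\|z-Ky\|_Q^2,
\]
which proves (a).  Part (b) is the identity $(i\omega I-A)y=BKy$.
\end{proof}

Call a nonzero subspace $V\subset\mathbb R^n$ \emph{lossless} if it is invariant under $K$ and $\Omega$ and carries an inner product in which $K|_V$ is orthogonal and $\Omega|_V$ is skew-symmetric.  The link between covariances and skew matrices used next is familiar from Rantzer's proof of the Kalman--Yakubovich--Popov lemma \cite{Rantzer}.

\begin{lemma}\label{lem:lossless}
Let $(A,B)$ be normalized.
\begin{enumerate}
\item[(a)] For any balance \eqref{eq:balance} in $\Sigma_{A,B}$ with $t=1$, the real and imaginary parts of the vectors $y_j=X_jz_j$ span a lossless subspace.
\item[(b)] If some lossless subspace has dimension at most two, then $\rho_*(A,B)=1$.
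\end{enumerate}
\end{lemma}

\begin{proof}
(a)  Take the trace of the balance against $Q$.  By Lemma~\ref{lem:structure}(a), the balance is an equality and $\|y_j\|_Q=\|z_j\|_Q$ for every $j$.  Discard the terms with $z_j=0$.  The others have $X_j=G(\omega_j)$, $z_j=Ky_j$, and $\Omega y_j=i\omega_jy_j$.  Hence $Y=\operatorname{Re}\sum_jy_jy_j^H$ satisfies
\[
KYK^T=Y,\qquad\Omega Y+Y\Omega^T=0.
\]
The range of $Y$ is the stated span, and these equations show that it is invariant under $K$ and $\Omega$.  Write $Y=ZZ^T$ with $Z$ real and of full column rank.  In the basis formed by the columns of $Z$, the same equations say that $K$ is orthogonal and $\Omega$ is skew-symmetric.

(b)  In orthonormal coordinates on the subspace, take $y=1$ in dimension one and $y=(1,i)^T$ in dimension two.  Then $\Omega y=i\omega y$ for some real $\omega$, and $Ky$ equals $\lambda y$ or $\lambda\bar y$ with $|\lambda|=1$.  In the first case Lemma~\ref{lem:structure}(b) gives $G(\omega)y=\bar\lambda y$.  In the second it gives $G(\omega)\bar y=\bar\lambda y$.  Conjugation then gives $G(-\omega)y=\lambda\bar y$, so $G(-\omega)G(\omega)\bar y=\bar y$.
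\end{proof}

We can now decide which matrices $A$ admit no gap at all.

\begin{theorem}\label{thm:plants}
For a real Hurwitz $A\in\mathbb R^{n\times n}$ the following are equivalent.
\begin{enumerate}
\item[(i)] Either $n\le2$ or $A$ is a multiple of the identity.
\item[(ii)] $\rho_*(A,B)=\rho_R(A,B)$ for every real $B$.
\item[(iii)] $\rho_W(A,B)=\rho_R(A,B)$ for every real $B$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i).  If $A$ is scalar, or if $n\le2$ and $B$ is singular, then $\Sigma_{A,B}$ is triangular in some complex basis, and Lemma~\ref{lem:block} gives $\rho_R=\sup_\omega r(G(\omega))$.  If $n\le2$ and $B$ is invertible, we may assume that the pair is normalized.  Theorem~\ref{thm:H} supplies a balance with $t=1$, and Lemma~\ref{lem:lossless} gives $\rho_*=1$.  Thus (i) implies (ii), and (ii) clearly implies (iii).

Suppose now that $n\ge3$ and $A$ is not scalar.  We construct $B$ with $\rho_W<\rho_R$.  If $A$ has a real eigenvalue, it has a three-dimensional real invariant subspace on which it is not scalar.  Otherwise it has a four-dimensional real invariant subspace.  Extending $B$ by zero from such a subspace changes neither radius.  So we may assume that $n=3$, or that $n=4$ and $A$ has no real eigenvalue.

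\emph{Choice of basis.}  We claim that $A$ is similar over $\mathbb R$ to $S-D$, where $D>0$ and $S$ is skew-symmetric with distinct eigenvalues.  The skew part of $A$ in a metric $H>0$ is $\frac12(A-H^{-1}A^TH)$, and its discriminant is a rational function of the real symmetric matrix $H$.  The metrics with $A^TH+HA<0$ form a nonempty open set, so it suffices to show that this function is not identically zero.

For $n=3$, a nonzero skew matrix has distinct eigenvalues, and $HA=A^TH$ holds for all $H>0$ only if $A$ is scalar.  For $n=4$, the matrix $A$ is similar to a block triangular matrix with an arbitrarily small off-diagonal block and diagonal blocks
\[
\begin{bmatrix}a_j&b_jt_j\\-b_j/t_j&a_j\end{bmatrix},\qquad b_j>0,\quad j=1,2,
\]
where $t_1,t_2>0$ are arbitrary.  The skew parts of these blocks have eigenvalues $\pm ib_j(t_j+t_j^{-1})/2$, which can be made distinct.  This proves the claim, and we take $A=S-D$.

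\emph{Choice of $B$.}  The space $\mathbb R^n$ is the orthogonal sum of two minimal $S$-invariant subspaces $V_1$ and $V_2$.  Let $Y=I_{V_1}\oplus\theta I_{V_2}$.  For a suitable $\theta>0$ there is a real vector $e$ with
\[
YDe=\lambda e,\qquad\lambda>0,\qquad e\notin V_1\cup V_2.
\]
Indeed, if $D$ has a real eigenvector outside $V_1\cup V_2$, take $\theta=1$.  Otherwise $D$ has eigenvectors $e_j\in V_j$ with eigenvalues $\delta_j$, and we take $\theta=\delta_1/\delta_2$ and $e=e_1+e_2$.

Let $w_1,\ldots,w_n$ be an orthonormal eigenbasis of $S$, with $Sw_j=i\omega_jw_j$.  Then $Yw_j=c_jw_j$ with $c_j\in\{1,\theta\}$.  Every coordinate of $e$ in this basis is nonzero, because $e$ is real and has nonzero components in both $V_1$ and $V_2$.  Set
\[
R=I-\frac{2ee^TD}{e^TDe},\qquad B=DR.
\]
Direct multiplication gives $R^2=I$, $R^TDR=D$, and $RYR^T=Y$.

\emph{The two radii.}  Since $(i\omega_jI-A)w_j=Dw_j$, we have $G(\omega_j)Rw_j=w_j$.  The vectors $z_j=\sqrt{c_j}\,Rw_j$ therefore satisfy \eqref{eq:balance} with $t=1$, both sides being equal to $Y$.  Hence $\rho_R\ge1$.

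If $y=G(\omega)z$, then $Rz=y+D^{-1}(i\omega I-S)y$.  Since $i\omega I-S$ is skew-Hermitian,
\[
\|z\|_D^2=\|y\|_D^2+\|D^{-1}(i\omega I-S)y\|_D^2.
\]
So $G(\omega)$ is a contraction for $\|\cdot\|_D$, and it preserves the norm of $z\ne0$ only if $y$ is an eigenvector of $S$ and $z=Ry$.  A product of two resolvent values can thus have norm one only if some $Rw_j$ is an eigenvector of $S$.  But $e^TDw_j=\lambda c_j^{-1}e^Tw_j\ne0$, so $Rw_j=w_j-\beta e$ with $\beta\ne0$.  This vector has at least $n-1\ge2$ nonzero coordinates and is not an eigenvector.  By compactness, the norms of all products of length two are bounded away from one, and $\rho_W<1$.
\end{proof}

\begin{corollary}\label{cor:plane}
A real $2\times2$ pair $(A,B)$ with $A$ Hurwitz is Riccati-stable if and only if
\[
r\bigl(G(\omega)\bigr)<1\quad\text{and}\quad r\bigl(G(-\omega)G(\omega)\bigr)<1
\qquad\text{for all }\omega\in\mathbb R.
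\]
\end{corollary}

\begin{proof}
The supremum defining $\rho_*$ is attained because $G$ vanishes at infinity.  Apply Theorems~\ref{thm:H} and~\ref{thm:plants}.
\end{proof}

The exact evaluation in \cite[Section~4]{Humpherys} is therefore an instance of a formula valid for all real planar pairs.  Corollary~\ref{cor:plane} plays the role for delay systems that the criterion of Shorten and Narendra \cite{ShortenNarendra} plays for planar switched systems.  In higher dimensions exactness depends on the pair, but for invertible $B$ it can always be observed on a short word.

\begin{theorem}\label{thm:pairs}
Consider real $n\times n$ pairs with $A$ Hurwitz.
\begin{enumerate}
\item[(a)] If $B$ is invertible, then $\rho_W(A,B)=\rho_R(A,B)$ if and only if some word of length at most $n$ is exact.
\item[(b)] For all pairs outside a set of Lebesgue measure zero, $\rho_W(A,B)=\rho_R(A,B)$ if and only if $\rho_*(A,B)=\rho_R(A,B)$.
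\end{enumerate}
\end{theorem}

\begin{proof}
Only the forward implications need proof.

(a)  Pass to a diagonal block with the largest word radius.  By Lemma~\ref{lem:block} we may then assume that the pair is normalized and $\rho_W=1$.  For each $k$ some product of length $k$ has $Q$-norm one, since otherwise compactness would give $\rho_W<1$.  Lemma~\ref{lem:structure}(a) then gives a vector $y$ such that $y,Ky,\ldots,K^{k-1}y$ are eigenvectors of $\Omega$, of $Q$-norm one, with purely imaginary eigenvalues.  The sets of such $y$ are compact and decrease with $k$.  Hence there is an infinite sequence
\[
y_t=K^ty_0,\qquad\|y_t\|_Q=1,\qquad\Omega y_t=i\omega_ty_t\qquad(t\ge0).
\]

Each $y_t$ is a joint eigenvector of the matrices $K^{-j}\Omega K^j$, $j\ge0$, with eigenvalue sequence $(i\omega_{t+j})_{j\ge0}$.  Joint eigenvectors with pairwise different eigenvalue sequences are linearly independent, whether or not the matrices commute.  So two of $y_0,\ldots,y_n$ have the same sequence.  After initial terms are discarded, $(\omega_t)$ has a period $\ell\le n$.  Put $\Pi=G(\omega_0)\cdots G(\omega_{\ell-1})$.  Lemma~\ref{lem:structure}(b) gives $\Pi^jy_{j\ell}=y_0$ for all $j$, so $r(\Pi)\ge1$ and $\Pi$ is exact.

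(b)  Pairs with singular $B$, or with a proper nonzero common real invariant subspace, form a null set.  Rescaling $B$ accounts for one parameter.  It therefore suffices to show that the normalized pairs with $\rho_*<\rho_W=1$ lie in a semialgebraic set of dimension at most $2n^2-2$.

Take such a pair.  By (a), some word has an eigenvector with a unimodular eigenvalue.  Its successive images under the letters form a balance with $t=1$.  Lemmas~\ref{lem:structure}(a) and~\ref{lem:lossless}(a) give a lossless subspace whose complexification contains a vector $y$ such that $y$ and $Ky$ are both eigenvectors of $\Omega$.  A lossless subspace is an orthogonal sum of minimal ones, and the associated projections commute with $K$ and $\Omega$.  By projecting $y$ we may assume that the subspace, call it $V$, is minimal.  Its dimension $s$ is at least three by Lemma~\ref{lem:lossless}(b).

Let $V'$ be the $P$-orthogonal complement of $V$.  Write all matrices in blocks for $V\oplus V'$, using a basis of $V$ that is orthonormal for its lossless inner product.  Let $K_0,\Omega_0,P_0,Q_0$ be the leading blocks.  The first block columns of \eqref{eq:KKT} give
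\begin{equation}\label{eq:blocks}
\begin{aligned}
B_{11}^TP_0&=Q_0K_0,&\qquad A_{11}&=\Omega_0-B_{11}K_0,\\
B_{12}^TP_0&=-A_{12}^TP_0K_0,& A_{21}&=-B_{21}K_0,
\end{aligned}
\end{equation}
together with
\begin{equation}\label{eq:linear}
\Omega_0^TP_0+P_0\Omega_0+Q_0-K_0^TQ_0K_0=0.
\end{equation}
We count the parameters, all of which range over semialgebraic sets.

The splitting $V\oplus V'$ takes $2s(n-s)$ parameters.  The inner product on $V$ is needed only up to scale and takes $s(s+1)/2-1$.

The skew matrix $\Omega_0$ and the orthogonal matrix $K_0$ take at most $s(s-1)-1$, because $K_0$ maps an eigenline of $\Omega_0$ to an eigenline.  Indeed, a generic skew matrix has only $s$ eigenlines.  The orthogonal matrices carrying one given complex line to another form, if there are any, a coset of the stabilizer of the first line.  That stabilizer has smaller dimension than $O(s)$, since $SO(s)$ fixes no line in $\mathbb C^s$ when $s\ge3$.

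The left side of \eqref{eq:linear} is a linear map from pairs of symmetric matrices to symmetric matrices.  A symmetric matrix is orthogonal to its range exactly when it commutes with $\Omega_0$ and $K_0$.  By minimality of $V$, this means that it is scalar.  So the kernel has dimension $s(s+1)/2+1$.  The equations \eqref{eq:blocks} involve $(P_0,Q_0)$ only up to a common factor, which leaves $s(s+1)/2$ parameters.

Finally, $A_{12},B_{21},A_{22},B_{22}$ take $2s(n-s)+2(n-s)^2$ parameters, and \eqref{eq:blocks} determines the remaining blocks.  For each $s$ the total is at most
\[
2s^2-2+4s(n-s)+2(n-s)^2=2n^2-2.\qedhere
\]
\end{proof}

\section{Two oscillatory examples}

Both examples are most easily described in complex coordinates, with
\begin{equation}\label{eq:osc}
A=-I+i\operatorname{diag}(\omega_1,\ldots,\omega_d),\qquad B\text{ unitary},
\end{equation}
where the $\omega_j$ are distinct and form a set symmetric about zero.  Every $G(\omega)$ is a Euclidean contraction, and $G(\omega_j)B^He_j=e_j$ for the standard basis vectors $e_j$.  These $d$ relations form a balance with $t=1$, so the covariance radius is one.

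There are two ways to obtain a real pair.  The pair $(A\oplus\bar A,B\oplus\bar B)$ is always similar to a real one.  It has the same radii by Lemma~\ref{lem:block}, and its minimal polynomial still has degree $d$.  Alternatively, let $d$ be even, let $\omega_{j+d/2}=-\omega_j$, and let $J$ exchange the two halves of $\mathbb C^d$.  If $JBJ=\bar B$, then $A$ and $B$ commute with the conjugation $x\mapsto J\bar x$.  They are then real in a suitable basis, with no increase in dimension.

\begin{example}\label{ex:flat}
Let the $\omega_j$ be at mutual distance at least $L$, and let all entries of $B$ have modulus $d^{-1/2}$, as for the unitary Fourier matrix.  Bounding the spectral radius of each word by the operator norm on $\ell^1$ gives
\[
\rho_W\le\frac1{\sqrt d}\,\sup_\omega\sum_{j=1}^d\frac1{|1+i(\omega-\omega_j)|}
\le\frac{1+2d/L}{\sqrt d}.
\]
As $L\to\infty$, the ratio $\rho_R/\rho_W$ tends to $\sqrt d$.  Thus, for every $d$, real pairs of order $2d$ show that the factor $\sqrt d$ in \eqref{eq:upper} cannot be lowered.

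If $4\mid d$, no doubling is needed.  Let $U$ be the unitary Fourier matrix of order $d/4$, let $\mathbf 1=(1,1,1,1)^T$, and take
\[
B=\operatorname{diag}(U,U,\bar U,\bar U)\,\Bigl(\bigl(I_4-\tfrac12\mathbf 1\mathbf 1^T\bigr)\otimes I_{d/4}\Bigr).
\]
This matrix is unitary, has entries of modulus $d^{-1/2}$, and satisfies $JBJ=\bar B$.  Hence the supremum of $\rho_R/\rho_W$ over real pairs of order $n$ is exactly $\sqrt n$ when $4\mid n$.  Adding scalar blocks $(-1,0)$ shows that it is at least $\sqrt{n-3}$ for every $n\ge4$.
\end{example}

\begin{example}
Let $d=n$ be even, let $\omega_{j+n/2}=-\omega_j$, and let $B$ be the cyclic shift $e_{j-1}\mapsto e_j$.  Then $J=B^{n/2}$, so the pair is real in a suitable basis.  The matrix $G(\omega)$ preserves the norm of $z\ne0$ exactly when $\omega=\omega_j$ and $z\in\mathbb Ce_{j-1}$ for some $j$, and $G(\omega_j)e_{j-1}=e_j$.  Thus $G(\omega_n)\cdots G(\omega_1)$ is exact, and every exact word has length divisible by $n$.  The bound in Theorem~\ref{thm:pairs}(a) is attained.  For even $n\ge4$, the example also shows that the exceptional set in Theorem~\ref{thm:pairs}(b) cannot be omitted.
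\end{example}

\section{Discussion}

Theorems~\ref{thm:gap} and~\ref{thm:plants} show how far the covariance balances of \cite{Humpherys} can be replaced by eigenvalues of products.  The replacement loses nothing in the plane.  From dimension three onward it fails for every nonscalar Hurwitz $A$ and a suitable $B$, and the worst loss has order $\sqrt d$ wherever the eigenvalues of $A$ lie.  Theorem~\ref{thm:pairs} adds that, for almost every pair, longer words cannot close a gap left by $G(\omega)$ and $G(-\omega)G(\omega)$.

The degree $d$ also has a meaning in the operator-space description of $\rho_R$ in \cite[Section~5]{Humpherys}.  The scalar entries of $G$ span a function space of the same dimension as the span of $\Sigma_{A,B}$, and $d$ is the largest value of that dimension as $B$ varies.  Up to an absolute constant, the worst gap over all $B$ depends on this number alone.

We have not optimized the constant $1/64$, and the construction gives no bound on the norm of $B$.  We do not know whether the worst ratio is $(1-o(1))\sqrt d$ uniformly in $A$.  Its exact supremum over real pairs of order $n\ge3$ also remains open when $4\nmid n$.

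\section*{Disclosure of AI assistance}

This manuscript and its proofs were produced by the AI assistant Claude.  The proofs have not been checked in a proof assistant.

\end{document}
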